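# Optimality Conditions in the Wasserstein Space without Normal Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a lower semicontinuous functional over a closed set of probability measures. Lanzetti, Terpin, and Dörfler proved first-order conditions for this problem under a constraint qualification and a compactness assumption on the feasible set. That assumption excludes support constraints, and without it their conclusion fails already for entropy maximization on an interval. We remove it by allowing subgradients and normals to concentrate on sets of vanishing mass. The resulting conditions (i) hold for every closed set under a constraint qualification alone, (ii) imply the earlier theorem, and (iii) apply to local minimizers for any distance $W_p$ with $2\le p\le\infty$. The multipliers are measured in the conjugate exponent, which is sharp. For a class of nonsmooth objectives that includes transport discrepancies, we obtain the earlier conclusion unchanged over arbitrary closed sets. We give applications to constrained inference and distributionally robust optimization.

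## 1 Main result

This paper is about necessary conditions for

$$\inf_{\mu\in\mathcal C}\ \mathcal J(\mu),\tag{1.1}$$

where $\mathcal C$ is a closed subset of the Wasserstein space $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ and $\mathcal J:\mathcal P_2\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (lsc). The most general result we know of is the main theorem of Lanzetti, Terpin, and Dörfler [1]. It concerns a $W_2$-local minimizer $\mu^*$ at which $\mathcal C$ is *sequentially normally compact* (SNC) and

$$\partial^\infty\mathcal J(\mu^*)\cap\big(-N^s_{\mathcal C}(\mu^*)\big)=\{\mathbf 0_{\mu^*}\}.\tag{1.2}$$

It concludes that some subgradient is the negative of a normal:

$$\mathbf 0_{\mu^*}\in\partial\mathcal J(\mu^*)+N^s_{\mathcal C}(\mu^*).\tag{1.3}$$

The Euclidean model of this theorem [2, Theorem 8.15] needs no compactness assumption. We show that none is needed in the Wasserstein space either, once limits of subgradients and normals are allowed to keep a concentration part.

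**Informal theorem** (First-order optimality conditions). *Let $2\le p\le\infty$ and $1/p+1/q=1$. If $\mu^*$ is a $W_p$-local minimizer of (1.1) and a constraint qualification holds, then*

$$\mathbf 0_{\mu^*}\in\partial_q\mathcal J(\mu^*)+N_{q,\mathcal C}(\mu^*),$$

*where the "extended" subgradients and normals record both the oscillation and the $L^q$-concentration of nearby subgradients and normals. If $p=2$ and objective and constraint have no concentration in common, then (1.2) implies (1.3).*

As an illustration, minimize $\int\rho\log\rho$ over the probability densities supported in $[0,1]$. The solution is the uniform density. It satisfies (1.2) but not (1.3), because the constraint acts only at the two endpoints, where there is no mass. Our condition with $q=1$ reads

$$\rho'=\lambda_0\delta_0-\lambda_1\delta_1,\qquad\lambda_0,\lambda_1\ge0,\tag{1.4}$$

and the uniform density is its only feasible solution. The details are in Example 3.6.

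### 1.1 The broader context

**Support constraints.** Ambiguity sets in distributionally robust optimization (DRO) often prescribe a support [3]. For a compact convex $K$, the set of measures supported in $K$ is not SNC at any of its points (Section 2.2).

**Entropic objectives.** Variational formulations of inference involve the entropy, which is not Lipschitz. Under support or chance constraints, optimal densities jump, and the multiplier is singular with respect to the solution.

**Weaker local optimality.** For interaction energies and fluid equilibria, local minimality is commonly understood in $W_\infty$ [4, 5]. This asks much less than $W_2$-local minimality, since competitors cannot send even a small amount of mass far away.

### 1.2 Related work

Smooth constrained problems in $\mathcal P_2$ are treated in [6], and the nonsmooth theory that we extend is that of [1]. Vauthier [7] develops subdifferential calculus on iterated Wasserstein spaces. Urrea and Treumún [8] introduce a Clarke subdifferential and prove a maximum principle for control problems with locally Lipschitz costs and constraints. Plan-valued proximal subgradients appear in Averboukh and Volkov [9], following [10, Section 10.3]. The restrictiveness of SNC in function spaces was pointed out by Mehlitz [11].

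Several of our tools are classical:

- Extended variations adapt the generalized Young measures of DiPerna and Majda [12] and of Alibert and Bouchitté [13] to a moving base measure.
- We represent measures by random variables, following Lions; see [14, Chapter 5].
- Our proofs follow the decoupling method of nonsmooth analysis [15, 16]. For $p=2$, they use a square-root penalty familiar from optimal control [17].

### 1.3 Our contributions in more detail

First, we prove exact optimality conditions with no compactness assumption, for any finite number of lsc terms and for $W_p$-local minimizers (Theorems 3.2 and 3.3). The main step is an approximate multiplier rule in which, for $p>2$, the balancing forces act on particles that are *uniformly* close to each other (Proposition C.1).

Second, we recover (1.3) under a strictly weaker hypothesis than SNC (Corollary 3.4). For Lipschitz objectives, we obtain an ordinary plan as multiplier over every closed set, at every $W_\infty$-local minimizer (Corollary 3.5).

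Third, we show that the form of the result is forced. Concentration parts cannot be omitted, their position cannot be recorded when $q=2$, and the relation $1/p+1/q=1$ cannot be improved (Section 3.2).

## 2 Extended subgradients and normal cones

We recall the notions of [1], enlarge the space of variations, and compute the resulting objects in examples. The proofs are in Appendix B.

### 2.1 Preliminaries

We write $\mathcal L(X)$ for the law of a random vector and $\|X\|_s$ for its $L^s$ norm. For $s\in[1,\infty]$,

$$W_s(\mu,\nu)=\inf\{\|X-Y\|_s: X\sim\mu,\ Y\sim\nu\}\in[0,\infty].$$

Unless stated otherwise, metric notions in $\mathcal P_2$ and optimality of plans refer to $W_2$. Narrow convergence is denoted by $\rightharpoonup$. We use the gluing lemma, the stability of optimal plans, and the fact that, for $s<\infty$, convergence in $W_s$ is narrow convergence together with convergence of the $s$-th moments [10, Chapters 5 and 7]. The indicator $\iota_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere. **Throughout, $q\in[1,2]$ and $p\in[2,\infty]$ are conjugate exponents.**

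A *variation* at $\mu$ is a law $\xi=\mathcal L(X,V)\in\mathcal P_2(\mathbb R^d\times\mathbb R^d)$ with $X\sim\mu$. We set $\tau\xi=\mathcal L(X,\tau V)$, $\mathbf 0_\mu=\mathcal L(X,0)$, and $\|\xi\|_s=\|V\|_s$. The following notions are those of [1].

- The *tangent space* is the closure, in the metric [1, (2.3)], of the variations for which $\mathcal L(X,X+tV)$ is optimal for all small $t\ge0$.
- A tangent $\xi$ is a *regular subgradient* of $\mathcal J$ at $\mu$ if $\mathcal J(\mathcal L(X+h))\ge\mathcal J(\mu)+\mathbb E\langle V,h\rangle-o(\|h\|_2)$ whenever $(X,V)\sim\xi$ and $\mathcal L(X,X+h)$ is optimal. It is *strong* if this also holds for nonoptimal plans. *Normals* are subgradients of indicators.
- $\partial\mathcal J(\mu)$ consists of the $W_2$-limits of regular subgradients at points $\mu_n\to\mu$ with $\mathcal J(\mu_n)\to\mathcal J(\mu)$. Likewise, $N^s_{\mathcal C}(\mu)$ consists of the $W_2$-limits of strong regular normals.
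- $\partial^\infty\mathcal J(\mu)$ is obtained from the limits, based at $\mu\times\delta_{\mathcal J(\mu)}$, of regular normals to $\operatorname{epi}\mathcal J=\{\nu\times\delta_\beta:\beta\ge\mathcal J(\nu)\}$. One keeps those whose last velocity component has mean zero, and deletes the last coordinate of position and velocity.
- $\mathcal C$ is *SNC* at $\mu$ if narrowly convergent sequences of strong regular normals at points $\mu_n\to\mu$ of $\mathcal C$ converge in $W_2$.

### 2.2 Extended variations

To see how SNC fails, let $K$ be compact and convex, let $\mathcal C=\{\mu:\mu(K)=1\}$, and let $\theta$ be a unit outer normal to $K$ at $x_0$. Move a fraction $1/n$ of any $\mu\in\mathcal C$ to $x_0$, give it the velocity $\sqrt n\,\theta$, and give the remaining mass velocity zero. These variations are strong regular normals (Proposition 2.4). They have $L^2$ norm one and converge narrowly to $\mathbf 0_\mu$. We now introduce limits that retain what is lost here.

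Let $\mathbb X_q$ be the one-point compactification of $\mathbb R^d$ if $q<2$, and a single point if $q=2$. For a finite-dimensional Euclidean space $E$ with unit sphere $S_E$, let $\mathcal F_q$ be the set of continuous $f:\mathbb X_q\times E\to\mathbb R$ such that $f(x,tv)=t^qf(x,v)$ for $t\ge0$. We also view these as functions on $\mathbb R^d\times E$. For $q=2$, they do not depend on $x$. By default, $E=\mathbb R^d$.

**Definition 2.1** (Extended variation). An *extended variation* at $\mu$ is a pair $\Xi=(\xi,\lambda)$, where

- the *oscillation part* $\xi$ is a probability measure on $\mathbb R^d\times E$ with first marginal $\mu$ and $\int|v|^q\,d\xi<\infty$;
- the *concentration part* $\lambda$ is a finite nonnegative measure on $\mathbb X_q\times S_E$.

For $f\in\mathcal F_q$, set $\langle\Xi,f\rangle=\int f\,d\xi+\int f\,d\lambda$. We write $\xi_n\xrightarrow{q}\Xi$ if

$$\xi_n\rightharpoonup\xi\qquad\text{and}\qquad\int f\,d\xi_n\to\langle\Xi,f\rangle\quad\text{for all }f\in\mathcal F_q.$$

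We identify $\xi$ with $(\xi,0)$. Thus $\Xi=\mathbf 0_\mu$ if and only if $\langle\Xi,|v|^q\rangle=0$.

A linear map $A:E\to E'$ acts on velocities. The oscillation part of $A\Xi$ is the image of $\xi$ under $(x,v)\mapsto(x,Av)$, and its concentration part is determined by $\langle A\Xi,f\rangle=\langle\Xi,f(x,Av)\rangle$. This defines $-\Xi$. Moreover, $\mathcal L(X_n,V_n)\xrightarrow{q}\Xi$ implies $\mathcal L(X_n,AV_n)\xrightarrow{q}A\Xi$.

As in [1], sums require a coupling. Let

$$E_0=\{(v_1,\dots,v_m)\in(\mathbb R^d)^m:v_1+\dots+v_m=0\},$$

with coordinate maps $\pi_i$. We say that $\Xi_1,\dots,\Xi_m$ *sum to zero* if there is an extended variation $\mathcal A$ with velocities in $E_0$ such that $\Xi_i=\pi_i\mathcal A$ for all $i$. For $m=2$, this means $\Xi_2=-\Xi_1$. For $m=3$ and $\Xi_1=\mathbf 0_\mu$, it means $\Xi_3=-\Xi_2$, since $\mathcal A$ is then carried by $\{v_1=0\}$.

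**Proposition 2.2** (Compactness and stability). *Let $\mathcal L(X_n)\to\mu$ and $\sup_n\|U_n\|_q<\infty$.*

*(i) Along a subsequence, $\mathcal L(X_n,U_n)\xrightarrow{q}\Xi$ for some extended variation $\Xi$ at $\mu$.*

*(ii) If $\mathcal L(X_n,U_n)\xrightarrow{q}(\xi,0)$, then $\mathcal L(X_n,U_n)\to\xi$ in $W_q$.*

*(iii) Suppose that $\mathcal L(X_n,U_n)\xrightarrow{q}\Xi$, $\|Y_n-X_n\|_2\to0$, and $\|V_n-U_n\|_q\to0$. If $q<2$, suppose also that $|Y_n-X_n|\le\varepsilon_n$ almost surely on $\{U_n\ne0\}$, where $\varepsilon_n\to0$. Then $\mathcal L(Y_n,V_n)\xrightarrow{q}\Xi$.*

### 2.3 Subgradients and normals

We take limits of proximal subgradients, a smaller class than the regular ones.

**Definition 2.3** (Extended subgradients). Let $\mathcal J(\mu)<\infty$. A variation $\xi$ at $\mu$ is a *proximal subgradient*, written $\xi\in\partial^P\mathcal J(\mu)$, if there are $\sigma,\delta>0$ such that

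$$\mathcal J(\mathcal L(X+h))\ge\mathcal J(\mu)+\mathbb E\langle V,h\rangle-\sigma\|h\|_2^2\tag{2.1}$$

for all $(X,V,h)$, on any probability space, with $(X,V)\sim\xi$ and $\|h\|_2<\delta$.

Consider all sequences $\mu_n\to\mu$ with $\mathcal J(\mu_n)\to\mathcal J(\mu)$ and $\xi_n\in\partial^P\mathcal J(\mu_n)$.

(i) $\partial_q\mathcal J(\mu)$ is the set of limits $\xi_n\xrightarrow{q}\Xi$.

(ii) $\partial_q^\infty\mathcal J(\mu)$ is the set of limits $\tau_n\xi_n\xrightarrow{q}\Xi$ with $\tau_n\searrow0$.

(iii) $N_{q,\mathcal C}(\mu)=\partial_q\iota_{\mathcal C}(\mu)$. This also equals $\partial_q^\infty\iota_{\mathcal C}(\mu)$, because proximal normals form a cone.

**Comparison with the literature.** For $q=2$, the elements without concentration belong to the sets of [1].

**Proposition 2.4** (Consistency). *Every proximal subgradient is a strong regular subgradient. If $(\xi,0)$ belongs to $\partial_2\mathcal J(\mu)$, $\partial_2^\infty\mathcal J(\mu)$, or $N_{2,\mathcal C}(\mu)$, then $\xi$ belongs to $\partial\mathcal J(\mu)$, $\partial^\infty\mathcal J(\mu)$, or $N^s_{\mathcal C}(\mu)$, respectively.*

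### 2.4 Examples of subgradients and normal cones

Many functionals react only weakly when a small fraction of the mass is moved.

**Definition 2.5** (Diffuse functional). $\mathcal J$ is *diffuse* at $\mu$ if it is Lipschitz near $\mu$ and, for every $\varepsilon>0$, there is $\delta>0$ such that

$$|\mathcal J(\mathcal L(X))-\mathcal J(\mathcal L(X'))|\le\varepsilon\|X-X'\|_2$$

whenever both laws are within $\delta$ of $\mu$ and $\mathbb P(X\ne X')\le\delta$.

**Proposition 2.6** (Lipschitz and diffuse functionals).

*(i) If $\mathcal J$ is $L$-Lipschitz near $\mu$, then $\partial_q^\infty\mathcal J(\mu)\subseteq\{\mathbf 0_\mu\}$. If also $q<2$, every $(\xi,\lambda)\in\partial_q\mathcal J(\mu)$ has $\lambda=0$ and $\|\xi\|_2\le L$.*

*(ii) If $\mathcal J$ is diffuse at $\mu$, every $(\xi,\lambda)\in\partial_2\mathcal J(\mu)$ has $\lambda=0$.*

*(iii) Let $\hat\mu\in\mathcal P_2$, and let $c:\mathbb R^{2d}\to\mathbb R$ satisfy $|c(z)-c(z')|\le C(1+|z|+|z'|)|z-z'|$. The following functionals are diffuse everywhere:*

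- *the transport discrepancy $\mu\mapsto\min\{\mathbb E\,c(X,Y):X\sim\mu,\ Y\sim\hat\mu\}$;*
- *the interaction energy $\mu\mapsto\iint c\,d\mu\,d\mu$;*
- *every $W_s$-Lipschitz functional with $1\le s<2$;*
- *every locally Lipschitz function of finitely many everywhere diffuse functionals.*

This covers $W_2^2(\cdot,\hat\mu)$, expected values with the same growth, and their sums, products, maxima, and minima.

For $q=1$, the *momentum* of $\Xi$ is the finite vector measure $\mathbf m(\Xi)$ on $\mathbb R^d$ given by

$$\int\psi\cdot d\mathbf m(\Xi)=\langle\Xi,\psi(x)\cdot v\rangle,\qquad\psi\in C_c(\mathbb R^d;\mathbb R^d).$$

If extended variations sum to zero, so do their momenta.

Let $\mathcal H(\mu)=\int\rho\log\rho\,dx$ if $\mu=\rho\,dx$, and $\mathcal H(\mu)=+\infty$ otherwise. This functional is lsc on $\mathcal P_2$, being the relative entropy with respect to a Gaussian plus a continuous term.

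**Proposition 2.7** (Entropy, chance constraints, and balls).

*(i) If $\Xi\in\partial_1\mathcal H(\rho\,dx)$, then $\mathbf m(\Xi)$ is the distributional gradient $D\rho$. If $\Xi\in\partial_1^\infty\mathcal H(\rho\,dx)$, then $\mathbf m(\Xi)=0$.*

*(ii) Let $K$ be compact and convex with normal cones $N_K(x)$, and let $a\in(0,1]$. The set $\mathcal C=\{\mu:\mu(K)\ge a\}$ is closed, and both parts of every $\Xi\in N_{1,\mathcal C}(\mu)$ are carried by*

$$\Sigma=\{(x,v):x\in K,\ v\in N_K(x)\}\cup(\mathbb R^d\times\{0\}).$$

*If $K$ has nonempty interior and $\mathbf m(\Xi)=0$, then $\Xi=\mathbf 0_\mu$.*

*(iii) Let $\mathcal C=\{\mu:W_2(\mu,\hat\mu)\le R\}$ with $R>0$. Every element of $N_{1,\mathcal C}(\mu)$ has the form $\big(\mathcal L(X,\kappa(X-Y)),0\big)$, where $(X,Y)$ is an optimal coupling of $\mu$ and $\hat\mu$, $\kappa\ge0$, and $\kappa=0$ if $W_2(\mu,\hat\mu)<R$.*

Part (i) rests on the standard computation in [10, Section 10.4]. Part (iii) extends the formula of [1] to our weaker limits.

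## 3 Optimality conditions

**Definition 3.1** (Local minimizer). A measure $\mu^*\in\mathcal C$ with $\mathcal J(\mu^*)<\infty$ is a *$W_p$-local minimizer* of (1.1) if there is $r>0$ such that $\mathcal J(\mu)\ge\mathcal J(\mu^*)$ for all $\mu\in\mathcal C$ with $W_p(\mu,\mu^*)\le r$.

The requirement weakens as $p$ grows. We can now state the main result. The proofs for this section are in Appendix C.

**Theorem 3.2** (First-order optimality conditions). *Let $p\in[2,\infty]$ and $1/p+1/q=1$. Let $\mathcal J$ be lsc, let $\mathcal C$ be closed, and let $\mu^*$ be a $W_p$-local minimizer of (1.1). If*

$$\partial_q^\infty\mathcal J(\mu^*)\cap\big(-N_{q,\mathcal C}(\mu^*)\big)\subseteq\{\mathbf 0_{\mu^*}\},\tag{3.1}$$

*then there is $\Xi\in\partial_q\mathcal J(\mu^*)$ with $-\Xi\in N_{q,\mathcal C}(\mu^*)$.*

This is the case $\mathcal J_1=\mathcal J$, $\mathcal J_2=\iota_{\mathcal C}$ of the following alternative, which allows several costs and constraints and needs no qualification.

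**Theorem 3.3** (Finite sums). *Let $\mathcal J_1,\dots,\mathcal J_m$ be lsc, $m\ge2$, and let $\mu^*$ be a $W_p$-local minimizer of their sum over $\mathcal P_2$. Then there are extended variations $\Xi_1,\dots,\Xi_m$ that sum to zero and satisfy one of the following:*

*(a) $\Xi_i\in\partial_q\mathcal J_i(\mu^*)$ for all $i$;*

*(b) $\Xi_i\in\partial_q^\infty\mathcal J_i(\mu^*)$ for all $i$, and not all $\Xi_i$ equal $\mathbf 0_{\mu^*}$.*

Theorem 3.2 contains the main theorem of [1], which is item (i) of the next corollary.

**Corollary 3.4** (No common concentration). *Let $\mathcal J$ be lsc, let $\mathcal C$ be closed, and let $\mu^*$ be a $W_2$-local minimizer of (1.1) satisfying (1.2). Suppose that no nonzero measure is the concentration part of both an element of $\partial_2\mathcal J(\mu^*)\cup\partial_2^\infty\mathcal J(\mu^*)$ and an element of $-N_{2,\mathcal C}(\mu^*)$. Then (1.3) holds. This applies in particular if*

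*(i) $\mathcal C$ is SNC at $\mu^*$, or*

*(ii) $\mathcal J$ is diffuse at $\mu^*$. In this case, (1.2) need not be assumed.*

For Lipschitz objectives, ordinary variations suffice if limits are taken in $W_1$.

**Corollary 3.5** (Lipschitz objectives). *Let $\mu^*$ be a $W_\infty$-local minimizer of (1.1), where $\mathcal C$ is closed and $\mathcal J$ is lsc and $L$-Lipschitz near $\mu^*$. Then there is a variation $\xi$ with*

$$\|\xi\|_2\le L,\qquad\xi\in\partial_1\mathcal J(\mu^*),\qquad-\xi\in N_{1,\mathcal C}(\mu^*).$$

### 3.1 Discussion

**Relation to classical variational analysis.** Lifting (1.1) to the Hilbert space $L^2$ and applying a standard approximate sum rule does not prove Theorem 3.2 for $p>2$. There are three obstacles:

1. A $W_p$-local minimizer need not be a local minimizer of the lifted problem.
2. The norm version of that rule fails for general lsc functions in every infinite-dimensional Banach space [18].
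3. Two points that are close in $L^2$ may be far apart on the small event where their subgradients concentrate.

We overcome the first two with the $W_2$-compactness of $W_p$-balls, and the third with a bounded coupling penalty that exerts no force on distant particles.

**The constraint qualification.** Condition (3.1) also tests concentration parts, so it does not follow from (1.2) in general. It does follow from (1.2) when $q=2$ and $\mathcal C$ is SNC. It is automatic for Lipschitz objectives, and it holds for the entropy under the constraints of Proposition 2.7(ii) when $K$ has nonempty interior.

**How to choose $q$.** At a $W_2$-local minimizer, every $q\in[1,2]$ is available. The choice $q=2$ leads to (1.3). The choice $q=1$ retains the momentum and leads to Euler–Lagrange equations with measure multipliers.

### 3.2 Examples and counterexamples

In this subsection, $d=1$.

**Example 3.6** (Concentration cannot be omitted). Minimize $\mathcal H$ over $\mathcal C=\{\mu:\mu([0,1])=1\}$. By Proposition 2.7, condition (3.1) holds with $q=1$. At a measure with a density, every extended normal has zero oscillation part and a concentration part carried by the points $(0,-1)$ and $(1,1)$. Theorem 3.2 therefore gives (1.4), and the uniform measure $\mu^*$ is the only $W_\infty$-local minimizer.

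We check that (1.2) holds and (1.3) fails. Let $\mathcal L(X,V)$ be a strong regular normal at any point of $\mathcal C$. The feasible perturbations $h=tX(1-X)\operatorname{sgn}V$, $t\in(0,1]$, show that $V=0$ on $\{0<X<1\}$. This property passes to narrow limits, so $N^s_{\mathcal C}(\mu^*)=\{\mathbf 0_{\mu^*}\}$, which gives (1.2).

For $\psi\in C_c^\infty(\mathbb R)$ and small $|t|$, the map $\mathrm{Id}+t\psi$ is increasing and hence optimal. Identity (B.1) below thus holds for regular subgradients, and it passes to $W_2$-limits. Any $\xi\in\partial\mathcal H(\mu^*)$ would therefore satisfy $\int\psi(x)v\,d\xi=\psi(0)-\psi(1)$ for all $\psi$. This is impossible because $\mu^*$ has no atoms. Hence $\partial\mathcal H(\mu^*)=\emptyset$.

**Example 3.7** (Position cannot be recorded for $q=2$). Keep $\mathcal C$ and $\mu^*$, and let $\mathcal J(\mathcal L(X))=-\|(X-2)_+\|_2$. This functional is $1$-Lipschitz and vanishes on $\mathcal C$, so $\mu^*$ is a global minimizer. We claim that every regular subgradient $\mathcal L(X,V)$, at any $\mu$, satisfies

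$$\mathbb E\big[V^2\mathbf 1_{\{X>2\}}\big]\ge1.\tag{3.2}$$

If $\mathcal J(\mu)<0$, the monotone perturbations $h=t(X-2)_+$ give $\|(X-2)_+\|_2\le-\mathbb E[V(X-2)_+]$, and (3.2) follows by Cauchy–Schwarz.

If $\mathcal J(\mu)=0$, there is no regular subgradient. Indeed, write $X=Q(T)$, where $Q$ is the quantile function of $\mu$ and $T$ is uniform on $[0,1]$. Take $h=(3-Q(1/2))\mathbf 1_{\{T>1-s\}}$ with $s<1/2$. The plan $\mathcal L(X,X+h)$ is monotone, $\|h\|_2=O(\sqrt s)$, and $\mathbb E[Vh]=o(\sqrt s)$. Yet $\mathcal J(\mathcal L(X+h))\le-\sqrt s$, contradicting the subgradient inequality.

Now let $f(x,v)=\min\{1,\operatorname{dist}(x,[0,1])\}\,v^2$. Its integral is at least $1$ against every regular subgradient, and it is $0$ against every variation at a point of $\mathcal C$. This has two consequences.

First, $\partial\mathcal J(\mu^*)=\emptyset$, so "diffuse" cannot be replaced by "Lipschitz" in Corollary 3.4(ii). Second, Theorem 3.2 would be false for $q=2$ if we took $\mathbb X_2=\mathbb R^d\cup\{\infty\}$: condition (3.1) would hold, but $f$ would separate subgradients from negative normals.

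**Example 3.8** (The exponents are sharp). Let $q\in(1,2]$ and $s\in(p,\infty]$. Choose a nonnegative $Z\in L^p\setminus L^s$, and set

$$\mathcal C=\{\mathcal L(tZ):t\ge0\},\qquad\mathcal J(\mu)=-\int x\,d\mu.$$

The set $\mathcal C$ is closed. Since $W_s(\mathcal L(tZ),\delta_0)=\infty$ for $t>0$, the measure $\delta_0$ is a $W_s$-local minimizer. All proximal subgradients of $\mathcal J$ have velocity $-1$, so (3.1) holds.

If the conclusion of Theorem 3.2 held, Proposition 2.2(ii) would give proximal normals $\mathcal L(t_nZ_n,V_n)$, where $Z_n$ has the law of $Z$, with $\|V_n-1\|_q\to0$. The feasible perturbations $h=tZ_n$, $t\searrow0$, yield

$$0\ge\mathbb E[V_nZ_n]\ge\mathbb EZ-\|V_n-1\|_q\|Z\|_p\longrightarrow\mathbb EZ>0,$$

a contradiction. Thus $W_p$ cannot be replaced by any $W_s$ with $s>p$, even for a linear objective.

## 4 Applications

### 4.1 Inference under chance constraints

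Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, let $a\in(0,1]$, and let $\mathcal G:\mathcal P_2\to\mathbb R$ be locally Lipschitz.

**Proposition 4.1** (Euler–Lagrange equation). *Let $\mu^*=\rho\,dx$ be a $W_\infty$-local minimizer of $\mathcal G+\mathcal H$ subject to $\mu(K)\ge a$. Then $\rho$ has bounded variation, and*

$$D\rho+b\rho\,dx+\int_{S^{d-1}}\theta\,\lambda(dx,d\theta)=0.$$

*Here $b(x)=\mathbb E[V\mid X=x]$ for some $\mathcal L(X,V)\in\partial_1\mathcal G(\mu^*)$, and $\lambda$ is a finite nonnegative measure on $\{(x,\theta):x\in\partial K,\ \theta\in N_K(x),\ |\theta|=1\}$.*

*Proof.* Apply Theorem 3.3 with $q=1$ to $\mathcal G$, $\mathcal H$, and the indicator of the constraint. In case (b), Proposition 2.6 gives $\Xi_1=\mathbf 0_{\mu^*}$, so $\Xi_3=-\Xi_2$. By Proposition 2.7(i), $\Xi_3$ has zero momentum, so it vanishes by Proposition 2.7(ii). This excludes (b).

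In case (a), add the three momenta. The variation $\Xi_1$ has no concentration part, and $\Xi_3$ has zero oscillation part because $\mu^*(\partial K)=0$. This gives the equation, which shows that $D\rho$ is a finite measure. ∎

In Bayesian inference, $\mathcal G(\mu)=\int\phi\,d\mu$, where $e^{-\phi}$ is the unconstrained posterior. Suppose that $\phi\in C^1$ and $|\nabla\phi(x)|\le C(1+|x|)$. Then proximal subgradients of $\mathcal G$, and hence their limits, are carried by the graph of $\nabla\phi$, so $b=\nabla\phi$. Thus $\rho e^{\phi}$ is constant on each component of $\mathbb R^d\setminus\partial K$, and $\lambda$ accounts for its jump across $\partial K$.

### 4.2 DRO with a prescribed support

Let $K$ be compact and convex, $\hat\mu(K)=1$, and $R>0$. Let $\mathcal J$ be locally Lipschitz, for instance the negative of a nonsmooth risk.

**Proposition 4.2** (Worst-case distributions). *Let $\mu^*$ be a $W_\infty$-local minimizer of $\mathcal J$ subject to $W_2(\mu,\hat\mu)\le R$ and $\mu(K)=1$. Then there are $\kappa\ge0$ and $(X,Y,V)$ such that $(X,Y)$ is an optimal coupling of $\mu^*$ and $\hat\mu$, $\mathcal L(X,V)\in\partial_1\mathcal J(\mu^*)$, and*

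$$0\in V+\kappa(X-Y)+N_K(X)\ \text{ almost surely},\qquad\kappa\,\big(R-W_2(\mu^*,\hat\mu)\big)=0.$$

*Proof.* Apply Theorem 3.3 with $q=1$ to $\mathcal J$ and the two indicators. In case (b), $\Xi_1=\mathbf 0_{\mu^*}$ and $\Xi_3=-\Xi_2\ne\mathbf 0_{\mu^*}$. Proposition 2.7 then gives $\kappa>0$, $\|X-Y\|_2=R$, and $Y-X\in N_K(X)$ almost surely. Since $Y\in K$, this forces $|Y-X|^2\le0$, a contradiction.

Hence (a) holds. Write the oscillation part of the coupling as $\mathcal L(X,V,V_2,V_3)$, so that $V+V_2+V_3=0$. By Proposition 2.7 and gluing, $V_2=\kappa(X-Y)$ and $V_3\in N_K(X)$, with $\kappa$ and $Y$ as required. ∎

## A Auxiliary results

Let $\Omega=[0,1]$ with Lebesgue measure. We quote one variational principle.

**Lemma A.1** (Stegall [19]; see also [15, Chapter 1]). *Let $B$ be a closed bounded subset of a Hilbert space. Let $\Phi:B\to\mathbb R\cup\{+\infty\}$ be lsc, bounded below, and not identically $+\infty$. For every $\eta>0$, there is $A$ with $\|A\|\le\eta$ such that $\Phi+\langle A,\cdot\rangle$ attains its minimum on $B$.*

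The next lemma reduces (2.1) to a single probability space.

**Lemma A.2** (Lifting). *Let $X,V\in L^2(\Omega;\mathbb R^d)$ and $\mu=\mathcal L(X)$. If (2.1) holds for this pair and all $h\in L^2(\Omega;\mathbb R^d)$ with $\|h\|_2<\delta$, then $\mathcal L(X,V)\in\partial^P\mathcal J(\mu)$.*

*Proof.* Let $\alpha$ be the law of a triple admissible in Definition 2.3. Partition $\mathbb R^{2d}$ into countably many Borel sets $Q_j$ of diameter at most $\eta$. The event $\{(X,V)\in Q_j\}$ is nonatomic and has probability $\alpha(Q_j\times\mathbb R^d)$. It therefore carries a random vector distributed as the restriction of $\alpha$ to $Q_j\times\mathbb R^d$.

Together, these vectors give $(X',V',h')\sim\alpha$ on $\Omega$ with $|X'-X|\le\eta$ and $|V'-V|\le\eta$. For small $\eta$, apply the hypothesis to $h=X'-X+h'$. The left side of (2.1) is $\mathcal J(\mathcal L(X'+h'))$, which depends only on $\alpha$. As $\eta\to0$, the right side tends to its value for $\alpha$. ∎

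Let $H=L^2(\Omega;E)$, with inner product $\langle\cdot,\cdot\rangle_H$. The function $\|\cdot\|_p$ is proper, convex, and lsc on $H$. Hence its Moreau envelope

$$M_k(Z)=\min_{Y\in H}\Big\{\|Y\|_p+\frac k2\|Z-Y\|_2^2\Big\}$$

is continuous, and the minimum is attained.

**Lemma A.3** (Smoothing the $L^p$ norm). *Let $Y$ attain $M_k(Z)$, and let $D=k(Z-Y)$. Then $\|D\|_q\le1$ and, for all $h\in H$,*

$$M_k(Z+h)\le M_k(Z)+\langle D,h\rangle_H+\frac k2\|h\|_2^2,\qquad\|Z\|_2\le M_k(Z)+\sqrt{2M_k(Z)/k}.$$

*Proof.* Comparing $Y$ with $Y+th$ and letting $t\searrow0$ gives $\langle D,h\rangle_H\le\|h\|_p$ for all $h\in L^p$. Thus $\|D\|_q\le1$. The first displayed inequality follows by using $Y$ as a competitor for $M_k(Z+h)$. The second follows from $\|Y\|_2\le\|Y\|_p\le M_k(Z)$ and $\frac k2\|Z-Y\|_2^2\le M_k(Z)$. ∎

## B Proofs for Section 2

**Proof of Proposition 2.2.** (i) The laws $\xi_n=\mathcal L(X_n,U_n)$ are tight, so a subsequence converges narrowly to some $\xi$ with first marginal $\mu$. Restriction identifies $\mathcal F_q$ with the separable space $C(\mathbb X_q\times S_E)$, on which the functionals $f\mapsto\int f\,d\xi_n$ are uniformly bounded. Along a further subsequence, they converge pointwise to a linear functional $\ell$.

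For $f\ge0$, narrow convergence gives $\int f\,d\xi\le\ell(f)$. Hence $\int|v|^q\,d\xi<\infty$, and $f\mapsto\ell(f)-\int f\,d\xi$ is a positive functional. The Riesz theorem represents it by a measure $\lambda$.

(ii) The laws converge narrowly, and the $q$-th moments of both marginals converge.

(iii) The differences tend to zero in probability, so the narrow limits agree. Fix $f\in\mathcal F_q$ and $\eta>0$. By uniform continuity and homogeneity, there is $\delta>0$ such that $|f(x,v)-f(x,u)|\le\eta|u|^q$ whenever $|v-u|\le\delta|u|$. Otherwise, both $|u|$ and $|v|$ are at most $(1+1/\delta)|v-u|$. Therefore

$$|f(Y_n,V_n)-f(Y_n,U_n)|\le\eta|U_n|^q+C_\eta|V_n-U_n|^q.$$

If $q=2$, then $f(Y_n,U_n)=f(X_n,U_n)$. If $q<2$, then $f$ is uniformly continuous on $\mathbb R^d\times S_E$, with some modulus $\omega$, and the additional hypothesis gives

$$|f(Y_n,U_n)-f(X_n,U_n)|\le\omega(\varepsilon_n)|U_n|^q.$$

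Take expectations, and let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Proposition 2.4.** For the first assertion, only tangency needs proof. Let $\xi=\mathcal L(X,V)$ satisfy (2.1), and put $\sigma'=\max\{\sigma,\|V\|_2/\delta\}$. For any $Y\sim\mu$ coupled with $(X,V)$,

$$\mathbb E\langle V,Y-X\rangle\le\sigma'\|Y-X\|_2^2.$$

This follows from (2.1) if $\|Y-X\|_2<\delta$, and from Cauchy–Schwarz otherwise. For $0\le t\le1/(2\sigma')$, expanding the square gives $\|X+tV-Y\|_2^2\ge t^2\|V\|_2^2$. By gluing, every plan between $\mu$ and $\mathcal L(X+tV)$ arises from such a $Y$. Hence $\mathcal L(X,X+tV)$ is optimal.

The claims about $\partial_2\mathcal J$ and $N_{2,\mathcal C}$ now follow from Proposition 2.2(ii).

For the horizon claim, let $\mathcal L(X_n,\tau_nV_n)\xrightarrow{2}(\xi,0)$ as in Definition 2.3. A perturbation $(h,h')$ of $(X_n,\mathcal J(\mu_n))$ keeps the law in $\operatorname{epi}\mathcal J$ only if $h'$ is constant and $h'\ge\mathcal J(\mathcal L(X_n+h))-\mathcal J(\mu_n)$. By (2.1),

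$$\mathcal L\big((X_n,\mathcal J(\mu_n)),(\tau_nV_n,-\tau_n)\big)$$

is therefore a proximal normal to $\operatorname{epi}\mathcal J$, and hence a regular one. These normals converge in $W_2$. The limit has last velocity component zero and projects to $\xi$. ∎

**Proof of Proposition 2.6.** (i) Taking $h=tV$ in (2.1) and letting $t\searrow0$ shows that proximal subgradients near $\mu$ satisfy $\|V\|_2\le L$. Hence their scaled limits vanish. For $q<2$, the variables $|V_n|^q$ are uniformly integrable, so $\lambda=0$. The norm bound passes to narrow limits.

(ii) Let $\mathcal L(X_n,V_n)\xrightarrow{2}(\xi,\lambda)$ be proximal subgradients. Given $\varepsilon$, take $\delta$ from Definition 2.5. Let $A_n=\{|V_n|>R\}$, where $R>0$ and $L^2/R^2\le\delta$. For large $n$, we have $\mathbb P(A_n)\le\delta$, and testing (2.1) with $h=tV_n\mathbf 1_{A_n}$, $t\searrow0$, gives $\|V_n\mathbf 1_{A_n}\|_2\le\varepsilon$. Hence

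$$\limsup_n\mathbb E|V_n|^2\le\int\min\{|v|,R\}^2\,d\xi+\varepsilon^2.$$

So $\lambda$ has mass at most $\varepsilon^2$, for every $\varepsilon$.

(iii) Let $X$ and $X'$ have laws within $\delta\le1$ of $\mu$, and let $A=\{X\ne X'\}$. For the discrepancy, glue in a variable $Y\sim\hat\mu$ that attains the minimum for $X$. For the interaction energy, take an independent copy of $(X,X')$, change one argument at a time, and put $Y=0$. In both cases,

$$\mathcal J(\mathcal L(X'))-\mathcal J(\mathcal L(X))\le C'\,\big\|(1+|X|+|X'|+|Y|)\mathbf 1_A\big\|_2\,\|X-X'\|_2,$$

where $C'$ depends only on $C$ and $\mu$. By symmetry, $\mathcal J$ is Lipschitz near $\mu$.

Coupling $X$ optimally with $\bar X\sim\mu$ gives $\|X\mathbf 1_A\|_2\le\delta+\|\bar X\mathbf 1_A\|_2$, and likewise for $X'$. The laws of $\bar X$ and $Y$ are fixed. Hence the coefficient of $\|X-X'\|_2$ tends to zero uniformly when $\mathbb P(A)\le\delta\to0$.

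The $W_s$-Lipschitz case follows from $\|X-X'\|_s\le\mathbb P(A)^{1/s-1/2}\|X-X'\|_2$. Stability under locally Lipschitz functions follows directly from the definition. ∎

**Proof of Proposition 2.7.** (i) For $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and small $|t|$, a change of variables gives

$$\mathcal H\big((\mathrm{Id}+t\psi)_\#\mu\big)=\mathcal H(\mu)-\int\log\det(I+tD\psi)\,d\mu.$$

Use $h=t\psi(X)$ in (2.1), with both signs of $t$. Every $\xi\in\partial^P\mathcal H(\mu)$ then satisfies

$$\int\psi(x)\cdot v\,d\xi=-\int\operatorname{div}\psi\,d\mu.\tag{B.1}$$

The function $\psi(x)\cdot v$ belongs to $\mathcal F_1$. Pass to the limit, after multiplying by $\tau_n$ in the horizon case.

(ii) Closedness follows from the portmanteau theorem. Let $\mathcal L(X,V)$ be a proximal normal. The feasible perturbations $h=tV\mathbf 1_{\{X\notin K\}}$ show that $V=0$ on $\{X\notin K\}$. For $y\in K$, the feasible perturbations

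$$h=t(y-X)\mathbf 1_{\{X\in K,\ \langle V,y-X\rangle>0\}},\qquad t\in(0,1],$$

show that $\langle V,y-X\rangle\le0$ almost surely on $\{X\in K\}$. Letting $y$ range over a countable dense subset of $K$ gives $(X,V)\in\Sigma$ almost surely. The set $\Sigma$ is closed and $\Sigma\cap\{|v|=1\}$ is compact, so both parts of any limit are carried by $\Sigma$.

If $K$ contains the ball of radius $s>0$ about $x_0$, then $(x-x_0)\cdot v\ge s|v|$ on $\Sigma$. Choosing $\psi(x)=x-x_0$ on $K$ gives $\int\psi\cdot d\mathbf m(\Xi)\ge s\langle\Xi,|v|\rangle$, which proves the last claim.

(iii) Where $W_2(\mu,\hat\mu)<R$, all small perturbations are feasible, so proximal normals vanish. This settles the claim at such $\mu$.

Let $\mathcal L(X,V)$ be a proximal normal at a point of the sphere, and glue in $Y\sim\hat\mu$ with $\|X-Y\|_2=R$. If $\mathbb E\langle X-Y,h\rangle<0$, then $th$ is feasible for small $t>0$, so $\mathbb E\langle V,h\rangle\le0$. Hence $V=\kappa(X-Y)$ for some $\kappa\ge0$.

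Now consider a sequence $V_n=\kappa_n(X_n-Y_n)$ generating an extended normal at a point of the sphere. Along a subsequence, the optimal plans $\mathcal L(X_n,Y_n)$ converge in $W_2$ to an optimal plan, so $\|X_n-Y_n\|_1$ has a positive limit. Since $\|V_n\|_1$ is bounded, so is $\kappa_n$. A further subsequence of the normals then converges in $W_2$ to a variation of the stated form. In particular, there is no concentration. ∎

## C Proofs for Section 3

We first prove the approximate rule from which the theorems follow. Let $H=L^2(\Omega;(\mathbb R^d)^m)$, fix $X^*\sim\mu^*$ on $\Omega$, and put $\mathbf X^*=(X^*,\dots,X^*)$.

**Proposition C.1** (Localized approximate rule). *Under the assumptions of Theorem 3.3, for every $\varepsilon>0$ there are $\mathbf X,\mathbf V,\mathbf U\in H$ such that:*

*(i) $\|\mathbf X-\mathbf X^*\|_2\le\varepsilon$ and, for all $i$,*

$$|\mathcal J_i(\mathcal L(X_i))-\mathcal J_i(\mu^*)|\le\varepsilon,\qquad\mathcal L(X_i,V_i)\in\partial^P\mathcal J_i(\mathcal L(X_i));$$

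*(ii) $U_1+\dots+U_m=0$ and $\|\mathbf V-\mathbf U\|_q\le\varepsilon(1+\|\mathbf U\|_q)$;*

*(iii) if $p>2$, then $\|\mathbf V-\mathbf U\|_q\le\varepsilon$, and $\max_{i,j}|X_i-X_j|\le\varepsilon$ almost surely on $\{\mathbf U\ne0\}$.*

*Proof.* Let $P$ be the orthogonal projection of $(\mathbb R^d)^m$ onto $E_0$. Then $|x_i-x_j|\le2|P\mathbf x|$, and $P\mathbf x=0$ exactly when all components of $\mathbf x$ agree. The function

$$F(\mathbf X)=\sum_{i=1}^m\big[\mathcal J_i(\mathcal L(X_i))-\mathcal J_i(\mu^*)\big]$$

is lsc on $H$, and $F(\mathbf X^*)=0$. Choose $r\in(0,1]$ such that $\mu^*$ minimizes $\sum_i\mathcal J_i$ on $\{W_p(\cdot,\mu^*)\le r\}$, and $F\ge-1$ on $\{\|\mathbf X-\mathbf X^*\|_2\le2r\}$.

We use two observations to verify (i).

- If $\mathbf X^k\to\mathbf X^*$ and $\limsup_kF(\mathbf X^k)\le0$, then each summand of $F(\mathbf X^k)$ tends to zero, because each has nonnegative lower limit.
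- Suppose that $F(\mathbf X)<\infty$ and, for some $\sigma$ and all small $\mathbf h\in H$,
$$F(\mathbf X+\mathbf h)\ge F(\mathbf X)+\langle\mathbf V,\mathbf h\rangle_H-\sigma\|\mathbf h\|_2^2.\tag{C.1}$$
Then $\mathcal L(X_i,V_i)\in\partial^P\mathcal J_i(\mathcal L(X_i))$ for each $i$. To see this, perturb one component and apply Lemma A.2.

**The case $p>2$.**

*Step 1: Penalization.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes only at $0$ and equals $1$ on $[\varepsilon^2/4,\infty)$. Put $c(\mathbf x)=\chi(|P\mathbf x|^2)$. Then $c$ has bounded Hessian, $\nabla c$ takes values in $E_0$, and

$$\nabla c(\mathbf x)\ne0\quad\Longrightarrow\quad\max_{i,j}|x_i-x_j|\le\varepsilon.\tag{C.2}$$

For integers $k\ge2/r$, consider

$$\Phi_k(\mathbf X)=F(\mathbf X)+k\,\mathbb E\,c(\mathbf X)+\frac\varepsilon2M_k(\mathbf X-\mathbf X^*)\quad\text{on}\quad B_k=\{\mathbf X:M_k(\mathbf X-\mathbf X^*)\le r\}.$$

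By Lemma A.3, the closed set $B_k$ lies in the ball of radius $2r$ about $\mathbf X^*$. Lemma A.1 gives $\mathbf A_k$ with $\|\mathbf A_k\|_2\le1/k$, and a minimizer $\mathbf X^k$ of $\Phi_k+\langle\mathbf A_k,\cdot\rangle_H$ on $B_k$. Comparison with $\mathbf X^*$ yields

$$F(\mathbf X^k)+k\,\mathbb E\,c(\mathbf X^k)+\frac\varepsilon2M_k(\mathbf X^k-\mathbf X^*)\le\frac2k.\tag{C.3}$$

Since $F(\mathbf X^k)\ge-1$, it follows that $\mathbb E\,c(\mathbf X^k)\to0$.

*Step 2: We show that $\liminf_kF(\mathbf X^k)\ge0$.* Work along a subsequence that realizes the lower limit. By the definition of $B_k$,

$$\mathbf X^k=\mathbf X^*+\mathbf Y^k+\mathbf R^k,\qquad\|\mathbf Y^k\|_p\le r,\qquad\|\mathbf R^k\|_2\le\sqrt{2r/k}.$$

Since $p>2$, the laws $\mathcal L(X^*,\mathbf Y^k)$ have uniformly integrable second moments. A further subsequence thus converges in $W_2$ to some law $\mathcal L(X',\mathbf Y')$. Here $X'\sim\mu^*$ and $\|\mathbf Y'\|_p\le r$, since this bound is preserved by narrow limits, also for $p=\infty$.

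It follows that $\mathcal L(\mathbf X^k)$ converges in $W_2$ to the law of $\mathbf X'=(X'+Y_i')_{i\le m}$, and that $\mathbb E\,c(\mathbf X')=0$. So the components of $\mathbf X'$ agree almost surely. Their common law $\nu$ satisfies $W_p(\nu,\mu^*)\le r$. Lower semicontinuity and minimality give

$$\liminf_kF(\mathbf X^k)\ge\sum_i\big[\mathcal J_i(\nu)-\mathcal J_i(\mu^*)\big]\ge0.$$

*Step 3: Subgradients.* By Step 2 and (C.3), $M_k(\mathbf X^k-\mathbf X^*)\to0$ and $F(\mathbf X^k)\to0$. Hence $\mathbf X^k\to\mathbf X^*$ by Lemma A.3, and $\mathbf X^k$ is interior to $B_k$ for large $k$.

Let $\mathbf D_k$ be given by Lemma A.3 at $\mathbf X^k-\mathbf X^*$, and set

$$\mathbf U=-k\nabla c(\mathbf X^k),\qquad\mathbf V=\mathbf U-\frac\varepsilon2\mathbf D_k-\mathbf A_k.$$

Minimality of $\mathbf X^k$, together with the quadratic upper bounds for $c$ and $M_k$, gives (C.1) at $\mathbf X^k$. Moreover, $\mathbf U$ takes values in $E_0$, and $\|\mathbf V-\mathbf U\|_q\le\varepsilon/2+1/k$. With (C.2), this proves (i)–(iii) for large $k$.

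**The case $p=2$.**

*Step 1: Penalization.* For $\eta>0$, define

$$s(\mathbf X,t)=\big((t+\eta)_+^2+\|P\mathbf X\|_2^2\big)^{1/2},\qquad G(\mathbf X,t)=\eta t+s(\mathbf X,t)+\|\mathbf X-\mathbf X^*\|_2^2,$$

and $G(\mathbf X,+\infty)=+\infty$. The function $G$ is continuous and increasing in $t$. Hence $\mathbf X\mapsto G(\mathbf X,F(\mathbf X))$ is lsc, and it is bounded below on $B=\{\|\mathbf X-\mathbf X^*\|_2\le r\}$.

Lemma A.1 gives $\mathbf A$ with $\|\mathbf A\|_2\le\eta$, and a minimizer $\mathbf X^\eta$ of $G(\cdot,F(\cdot))+\langle\mathbf A,\cdot\rangle_H$ on $B$. Write $t_\eta=F(\mathbf X^\eta)$ and $s_\eta=s(\mathbf X^\eta,t_\eta)$. Since $G(\mathbf X^*,0)=\eta$ and $t_\eta\ge-1$,

$$s_\eta+\|\mathbf X^\eta-\mathbf X^*\|_2^2\le3\eta.$$

As $\eta\to0$, we obtain $\mathbf X^\eta\to\mathbf X^*$ and $\limsup t_\eta\le0$. In particular, $\mathbf X^\eta$ is interior to $B$ for small $\eta$.

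We also have $s_\eta>0$. Otherwise, the components of $\mathbf X^\eta$ would agree while $F(\mathbf X^\eta)\le-\eta$, contradicting the minimality of $\mu^*$.

*Step 2: Subgradients.* Set

$$a=\frac{(t_\eta+\eta)_+}{s_\eta},\qquad\mathbf B=\frac{P\mathbf X^\eta}{s_\eta},\qquad b=\eta+a>0,$$

so that $a^2+\|\mathbf B\|_2^2=1$. Define

$$\mathbf U=-\frac{\mathbf B}{b},\qquad\mathbf V=\mathbf U-\frac{2(\mathbf X^\eta-\mathbf X^*)+\mathbf A}{b}.$$

Because $s_\eta>0$, the function $\tilde G(\mathbf X,t)=G(\mathbf X,t)+\langle\mathbf A,\mathbf X\rangle_H$ has Lipschitz gradient near $(\mathbf X^\eta,t_\eta)$. Its gradient at that point is $(-b\mathbf V,b)$.

Put $t=t_\eta+\langle\mathbf V,\mathbf h\rangle_H-\sigma\|\mathbf h\|_2^2$. For small $\mathbf h$ with $\sigma\|\mathbf h\|_2\le1$, we have $|t-t_\eta|\le(1+\|\mathbf V\|_2)\|\mathbf h\|_2$. Taylor's formula then gives

$$\tilde G(\mathbf X^\eta+\mathbf h,t)-\tilde G(\mathbf X^\eta,t_\eta)\le(C-b\sigma)\|\mathbf h\|_2^2,$$

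with $C$ independent of $\sigma$. Fix $\sigma>C/b$. For small $\mathbf h\ne0$, the right side is negative. Minimality and monotonicity in $t$ therefore force $F(\mathbf X^\eta+\mathbf h)>t$, which gives (C.1).

Finally, $\mathbf U$ takes values in $E_0$, and $b(1+\|\mathbf U\|_2)=\eta+a+\|\mathbf B\|_2\ge1$. Thus

$$\|\mathbf V-\mathbf U\|_2\le\big(2\sqrt{3\eta}+\eta\big)\big(1+\|\mathbf U\|_2\big).$$

This proves (i) and (ii) for small $\eta$. ∎

**Proof of Theorem 3.3.** Let $\mathbf X^n,\mathbf V^n,\mathbf U^n$ be given by Proposition C.1 with $\varepsilon=1/n$. Along a subsequence, $\|\mathbf U^n\|_q$ is either bounded or increases to infinity. Put $\tau_n=1$ in the first case and $\tau_n=1/\|\mathbf U^n\|_q$ in the second. In both cases, $\tau_n\mathbf U^n$ is bounded in $L^q$, and

$$\|\tau_n\mathbf V^n-\tau_n\mathbf U^n\|_q\to0.$$

By Proposition 2.2(i), a further subsequence satisfies $\mathcal L(X_1^n,\tau_n\mathbf U^n)\xrightarrow{q}\mathcal A$, where $\mathcal A$ is an extended variation at $\mu^*$ with velocities in $E_0$. The extended variations $\Xi_i=\pi_i\mathcal A$ sum to zero, and $\mathcal L(X_1^n,\tau_nU_i^n)\xrightarrow{q}\Xi_i$.

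We have $\|X_i^n-X_1^n\|_2\to0$. If $q<2$, Proposition C.1(iii) also gives $|X_i^n-X_1^n|\le1/n$ on $\{U_i^n\ne0\}$. Proposition 2.2(iii) therefore yields

$$\mathcal L(X_i^n,\tau_nV_i^n)\xrightarrow{q}\Xi_i\qquad\text{for every }i.$$

In the first case, this and Proposition C.1(i) prove (a). In the second, they give $\Xi_i\in\partial_q^\infty\mathcal J_i(\mu^*)$. Moreover, since $q\le2$,

$$1=\langle\mathcal A,|\mathbf v|^q\rangle\le\sum_i\langle\Xi_i,|v|^q\rangle.$$

So some $\Xi_i$ is nonzero, and (b) holds. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.3 to $\mathcal J$ and $\iota_{\mathcal C}$. Condition (3.1) excludes (b), and (a) is the conclusion. ∎

**Proof of Corollary 3.4.** An element of $\partial_2^\infty\mathcal J(\mu^*)\cap(-N_{2,\mathcal C}(\mu^*))$ has no concentration part, by hypothesis. By Proposition 2.4 and (1.2), it equals $\mathbf 0_{\mu^*}$. Thus (3.1) holds with $q=2$. The extended variation given by Theorem 3.2 again has no concentration part, so Proposition 2.4 yields (1.3).

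In case (i), the proximal normals generating any $(\xi,\lambda)\in N_{2,\mathcal C}(\mu^*)$ are strong regular normals that converge narrowly. By SNC, they converge in $W_2$, so $\lambda=0$. In case (ii), Proposition 2.6 gives both (3.1) and the absence of concentration, without using (1.2). ∎

**Proof of Corollary 3.5.** By Proposition 2.6(i), condition (3.1) holds with $q=1$. The same proposition shows that the extended subgradient given by Theorem 3.2 has the form $(\xi,0)$ with $\|\xi\|_2\le L$. ∎
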